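\documentclass[letterpaper,11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cS}{\mathcal S}
\newcommand{\cI}{\mathcal I}
\newcommand{\cV}{\mathcal V}
\newcommand{\cR}{\mathcal R}
\newcommand{\E}{\mathbb E}
\newcommand{\Bi}{\mathrm{Bi}}

\title{Locating Many Diffusion Sources in Polynomial Time:\\ Sharp Thresholds with Partial Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the exact recovery of $m$ sources of a heterogeneous susceptible-infected-recovered (SIR) diffusion from a partial snapshot at time $t$, on an Erd\H os--R\'enyi (ER) graph with $n$ nodes and average degree $\mu$. Zhu, Chen and Ying solved this problem for fixed $m$ and $t<\frac23\frac{\log n}{\log\mu}$, using many reports and time exponential in $m$. We prove that a linear programming relaxation, Fractional-Jordan-Cover (FJC), returns the sources without rounding. Its running time is polynomial in $n$ regardless of $m$. For sources placed independently of the graph and $\mu\ge\log n$, the guarantee holds until $m\mu^t$ is a constant fraction of $n$, so $m$ may be a power of $n$. We also determine how many reports are needed. In a broad range of parameters the threshold is $\log m+\kappa\log\log m$ expected reports per source, for an explicit integer $\kappa$. Inside the critical window, FJC attains the best limiting success probability of any algorithm under the independent cascade model.
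\end{abstract}

\section{Introduction}
Source localization asks where a diffusion began, given the network and some of the nodes that the diffusion has reached. The question arises when tracing an epidemic, a piece of malware or a rumor. In each of these settings there may be many origins, and only a small share of the affected nodes may be known.

The strongest exact-recovery theorem we know for several sources on the ER graph is due to Zhu, Chen and Ying \cite[Theorem 2]{ZCY}. Let $q$ and $\theta$ be lower bounds on the infection and reporting probabilities, and let $D$ bound the distances between sources. Their Optimal-Jordan-Cover (OJC) algorithm, suitably tuned, finds all sources with probability tending to one if
\begin{equation}\label{eq:old}
m\text{ is fixed},\qquad \mu q\theta=\Omega(\log n),\qquad t=\omega(D),\qquad \limsup\frac{t\log\mu}{\log n}<\frac23 .
\end{equation}
We improve this theorem in four respects.
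\begin{itemize}
\item \emph{Many sources versus a fixed number.} The number of sources may grow polynomially with $n$.
\item \emph{Linear programming versus enumeration.} OJC examines all $m$-subsets of a candidate set. We solve $O(\log n)$ linear programs with $n$ variables each.
\item \emph{The whole duration versus two thirds of it.} For $\mu\ge\log n$ we reach $t=\frac{\log(n/m)-O(1)}{\log\mu}$, and $t$ need not be large compared with $D$.
\item \emph{Few reports versus many.} Condition \eqref{eq:old} gives each source at least order $(\mu q)^{t-1}\log n$ reports. If $m\mu^t\le n^{1-\varepsilon}$, about $\log m$ reports per source suffice. For fixed $m$, any number tending to infinity suffices.
\end{itemize}
Our results are as follows.
\begin{itemize}
\item[(1)] We give a deterministic condition under which the relaxation of the Jordan cover is exact (Theorem~\ref{thm:cert}).
\item[(2)] We verify this condition on the ER graph under heterogeneous SIR diffusion (Theorem~\ref{thm:main}), including in the critical window (Theorem~\ref{thm:window}). When $m\mu^t\le n^{1-\varepsilon}$, neither $m$ nor $t$ has to be known (Theorem~\ref{thm:unknown}).
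\item[(3)] We prove lower bounds for all algorithms (Theorem~\ref{thm:imp}). They match the constant in front of $\log m$ and the success probability in the critical window. For $q=1$ they also match the admissible duration up to $2+o(1)$ time slots.
\end{itemize}

\subsection{Related Work}
Shah and Zaman \cite{SZ} initiated the theory of source detection with rumor centrality on trees. The Jordan center was proposed as an estimator in \cite{ZY1}, and several sources on trees were treated in \cite{LTL,CZY}. Zhu and Ying \cite{ZY2} obtained the two-thirds bound on the ER graph for one source and a complete snapshot. The paper \cite{ZCY} extended it and introduced the Jordan cover. Both papers exploit the fact that a wrong node cannot cover all the branches growing out of a source, and so do we.

Berenbrink et al.\ \cite{BHKKR} found phase transitions for one source on trees, which transfer to sparse random graphs for $t=o(\log n)$. For many sources, Nguyen et al.\ \cite{NGMD} gave an approximation algorithm for a cascade-fitting objective. Ghio et al.\ \cite{GABZ} computed phase diagrams numerically by belief propagation. Neither of these two works proves exact recovery.

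Several of our tools come from elsewhere. Our linear program is the standard relaxation of $k$-center. Chekuri and Gupta \cite{CG} proved it integral on perturbation-resilient instances, and Awasthi et al.\ \cite{ABC} used dual certificates to prove exact recovery in random clustering models. Covering relaxations also appear in group testing \cite{MM,Ald}. Our private reports, and the lower bound from sources that have none, parallel the definite and masked defectives of \cite{ABJ}. We also use the live-edge coupling \cite{KKT} and a monotonicity argument in the style of Harris \cite{Har}.

\section{Problem Formulation}
The network $g$ is an ER graph on $\cV=\{1,\dots,n\}$ with wiring probability $p$, and $\mu=np$. For a graph $f$, let $B_f(W,\ell)$ be the set of nodes within $\ell$ hops of a node or node set $W$. We write $B=B_g$.

The diffusion model is that of \cite{ZCY}. A set $\cS$ of $m$ sources is infected at time $0$. In each slot, every infected node $u$ infects each susceptible neighbor $v$ independently with probability $q_{uv}$, and then recovers with probability $r_u$. A newly infected node makes its first attempts in the next slot. The case $r_u\equiv1$ is the independent cascade (IC) model.

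Let $\cI$ be the set of nodes infected at some time up to $t\ge1$. Each $v\in\cI$ reports independently with probability $\theta_v$, and $\cI'$ is the set of reporting nodes. We assume $q_{uv}\ge q>0$ and $\theta_v\ge\theta>0$. Otherwise $q_{uv}$, $r_u$ and $\theta_v$ are arbitrary and unknown, and they may depend on $g$ and $\cS$. The goal is to recover $\cS$ from $g$, $\cI'$ and $m$.

The parameters $m,t,p,q,\theta$ are deterministic and may vary with $n$. Logarithms are natural, and ``w.h.p.'' means with probability tending to one as $n\to\infty$. Put
\begin{gather*}
\nu=q\mu,\qquad \lambda=\theta\nu^t,\qquad \Lambda=\nu\bigl(1-(1-\theta)^{\nu^{t-1}}\bigr),\\
\gamma=1+\frac{\log n}{\mu},\qquad \rho=\frac{\gamma m\mu^t}{n},\qquad L=\frac{\log n}{\log(1/\rho)} .
\end{gather*}
In the homogeneous IC model, $\lambda$ approximates the expected number of reports per source. The quantity $\Lambda$ approximates the expected number of neighbors of a source whose branch contains a report. For $\nu\ge1$,
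\begin{equation}\label{eq:Lam}
\max\{\nu\theta,\ \lambda-\lambda^2/(2\nu)\}\le\Lambda\le\min\{\nu,\lambda\}.
\end{equation}

Give each pair of nodes and each node an independent uniform variable on $[0,1]$. Use a pair's variable to decide the first infection attempt across that pair, and use a node's variable to decide whether it reports. Let $h$ consist of the edges of $g$ whose variable is at most $q$. Let $\cR$ be the set of \emph{marked} nodes, those whose variable is at most $\theta$. Then $h$ is an ER graph with average degree $\nu$, and $\cR$ is independent of $(g,h,\cS)$. If one end of an edge of $h$ is infected by time $i$, then the other end is infected by time $i+1$. Hence
\begin{equation}\label{eq:sand}
\cR\cap B_h(\cS,t)\subseteq\cI'\subseteq B(\cS,t).
\end{equation}
Our positive results use nothing else about the diffusion.

\section{Algorithms}
An \emph{$m$-Jordan cover} is a set $W$ of $m$ nodes that minimizes the least $\ell$ with $\cI'\subseteq B(W,\ell)$. We allow every node as a candidate, because with sparse reports a source may have no observed neighbor. Consider the program
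\[
\mathrm{LP}(\ell):\qquad \tau_\ell=\min\Bigl\{\sum_{w\in\cV}x_w\ :\ x\ge0,\ \sum_{w\in B(v,\ell)}x_w\ge1\ \text{ for all }v\in\cI'\Bigr\}.
\]

\noindent{\bf The Fractional Jordan Cover (FJC) Algorithm}
\begin{itemize}
\item {\bf Step 1: Radius.} Find the least $\ell\in\{0,\dots,n\}$ with $\tau_\ell\le m$ by bisection.
\item {\bf Step 2: Cover.} Return the support of an optimal solution of $\mathrm{LP}(\ell)$.
\end{itemize}
Say that $w$ \emph{covers} $v$ if $v\in B(w,t)$. A node is \emph{private} to a source $s$ if $s$ is the only source that covers it.

\begin{thm}\label{thm:cert}
The running time of FJC is bounded by a polynomial in $n$ that does not depend on $m$. Suppose that each source $s$ has a nonempty set $P_s\subseteq\cI'$ of private nodes, and that
\begin{equation}\label{eq:load}
\mathrm{load}(w):=\sum_{s\in\cS}\frac{|P_s\cap B(w,t)|}{|P_s|}<1\qquad\text{for all }w\notin\cS .
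\end{equation}
Then $\mathbf 1_\cS$ is the unique optimum of $\mathrm{LP}(t)$, FJC returns $\cS$, and $\cS$ is the unique $m$-Jordan cover.
\end{thm}
\begin{proof}
FJC runs a breadth-first search (BFS) from each observed node. It then solves $O(\log n)$ linear programs with $0/1$ coefficients, $n$ variables and at most $n$ covering constraints.

By \eqref{eq:sand}, $\mathbf 1_\cS$ is feasible for $\mathrm{LP}(t)$. Let $x$ be any feasible point with $\sum_wx_w\le m$. Multiply the constraint of each $v\in P_s$ by $1/|P_s|$ and sum over $v$ and $s$. Every source has load $1$, so
\[
m\le\sum_w\mathrm{load}(w)\,x_w\le\sum_wx_w\le m .
\]
By \eqref{eq:load}, $x$ vanishes outside $\cS$. The constraint of a node in $P_s$ now gives $x_s\ge1$, so $x=\mathbf 1_\cS$. The radius chosen by FJC is at most $t$. Thus its solution is such a point $x$, as is the indicator of any $m$-Jordan cover.
\end{proof}

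\section{Asymptotic Analysis of FJC}
We first give conditions under which FJC succeeds, and then show that these conditions are essentially necessary.

\subsection{Asymptotic perfect detection on the ER random graph}
\begin{thm}\label{thm:main}
For each $\delta\in(0,1)$ there are constants $c_\delta,C_\delta>0$ such that, under the conditions below, w.h.p.\ FJC returns $\cS$ and $\cS$ is the unique $m$-Jordan cover.
\begin{itemize}
\item[(c1):] $\rho\le c_\delta$.
\item[(c2):] $\Lambda\to\infty$.
\item[(c3):] One of the following holds:
\begin{itemize}
\item[(A)] $\cS$ is independent of $g$, and $\Lambda\ge(1+\delta)\log m+C_\delta L$;
\item[(B)] $\cS$ is an arbitrary function of $g$, $\nu\ge2\log n$, and $\Lambda\ge C_\delta mL$.
\end{itemize}
\end{itemize}
\end{thm}

\begin{proof}
We take $c_\delta\le10^{-4}$ and $C_\delta=\max\{560,\,28\log(8/\delta)\}$. Note that $\nu\ge\Lambda\to\infty$ and $L\ge1$. We use the following terms.
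\begin{itemize}
\item A \emph{leg} at $s$ is a path of length $t$ from $s$ in the complete graph on $\cV$. Its other end is its \emph{tip}.
\item A \emph{spider} with center $s$ is a union of legs at $s$ that share only $s$.
\item A \emph{skeleton} is a union of node-disjoint spiders with specified centers.
\item A skeleton is \emph{present} if its edges are in $h$ and its tips are marked.
\end{itemize}
By \eqref{eq:sand}, the tips of a present spider centered at a source belong to $\cI'$.

Let $j=\lceil6L\rceil$. In case (A), condition on $\cS$ and set $k=2j$. List, in a fixed order, all skeletons with center set $\cS$ and $k$ legs at each center. Let $F$ be the first present one, and let $F_s$ be its spider at $s$. In case (B), set $k=2mj$. For every node $s$, let $F_s$ be the first present spider in a fixed list of all $k$-legged spiders at $s$. Consider three events.
\begin{itemize}
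\item {\bf Growth of the graph, $E_1$.} For all $w$ and $0\le d\le\log n$, at most $4\gamma\mu^d$ nodes are at distance exactly $d$ from $w$ in $g$.
\item {\bf Existence of the spiders, $E_2$.} The spider $F_s$ exists for every $s\in\cS$.
\item {\bf Few shortcuts, $E_3$.} In case (A): if $F$ exists, then each $w\notin\cS$ covers at most $j$ tips of $F$, and for each $s\in\cS$ fewer than $j$ tips of $F_s$ are covered by other sources. In case (B): whenever $F_s$ exists, each $w\ne s$ covers at most $j$ of its tips.
\end{itemize}
Appendices \ref{app:1}--\ref{app:3} show that all three events hold w.h.p. Assume that they do, and let $P_s$ be the set of tips of $F_s$ that are private to $s$.

In case (A), $|P_s|\ge j+1$, so each $w\notin\cS$ has load at most $j/(j+1)$. In case (B), $|P_s|\ge2mj-(m-1)j=(m+1)j$, so each $w\notin\cS$ has load at most $m/(m+1)$. In both cases Theorem~\ref{thm:cert} applies.
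\end{proof}

The conditions can be read as follows. For $\mu\ge\log n$ we have $\gamma\le2$, so (c1) asks only that $m\mu^t$ be a small constant times $n$. Since $L\le\log n$ and $\Lambda\ge\mu q\theta$, case (A) covers this entire range once $\mu q\theta$ is a large enough multiple of $\log n$. If $m\mu^t\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$, then $L=O(1)$, and the requirement is in effect $\Lambda\ge(1+\delta)\log m$ and $\Lambda\to\infty$.

Case (B) allows clustered or adversarial sources. It contains the regime \eqref{eq:old}, where $mL=O(1)$. (The proof in \cite{ZCY} takes $\mu q\theta$ to be a large multiple of $\log n$, so $\nu\ge2\log n$ there.) Some bound on $m$ is unavoidable in this case. Suppose $q=1$ and $\cS$ contains all neighbors of two nonadjacent, nonisolated nodes and exactly one of those two nodes. Then the snapshot cannot tell which one.

The next theorem treats the critical window.

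\begin{thm}\label{thm:window}
Fix $\varepsilon>0$, an integer $\kappa\ge1$ and $c\in\mathbb R$. Suppose that $\cS$ is independent of $g$, $m\to\infty$, $\nu/\log^2m\to\infty$, and
\begin{equation}\label{eq:win}
m\mu^t\le n^{1-\varepsilon},\qquad \mu^t\le n^{\frac{\kappa}{\kappa+1}-\varepsilon},\qquad \lambda=\log m+\kappa\log\log m+c+o(1).
\end{equation}
Then FJC returns $\cS$ with probability at least $\exp(-e^{-c}/\kappa!)-o(1)$.
\end{thm}

The proof is in Appendix~\ref{app:win}. The limit is the probability that every source has at least $\kappa+1$ reports. The intuition is that $i$ reports are covered by about $n(\mu^t/n)^i$ unrelated nodes, and this quantity is small for $i=\kappa+1$.

If $t$ is known instead of $m$, solving $\mathrm{LP}(t)$ recovers $\cS$ under Theorem~\ref{thm:main}. Both parameters can also be learned, as we prove in Appendix~\ref{app:unk}.

\begin{thm}\label{thm:unknown}
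Fix $\varepsilon,\delta\in(0,1)$ and put $J=\lceil4/\varepsilon\rceil$. Suppose that $\cS$ is independent of $g$, $m\mu^t\le n^{1-\varepsilon}$, $\Lambda\to\infty$ and $\Lambda\ge(1+\delta)\log m$. Then w.h.p.\ $t$ is the largest $\ell\ge1$ such that
\begin{equation}\label{eq:rule}
\tau_\ell\,\mu^\ell\le n^{1-\varepsilon}\quad\text{and}\quad\tau_{\ell-1}>J\tau_\ell ,
\end{equation}
and $\mathbf 1_\cS$ is the unique optimum of $\mathrm{LP}(t)$.
\end{thm}

\subsection{Impossibility results}
The lower bounds already hold in the homogeneous IC model, where $q_{uv}\equiv q$, $r_u\equiv1$ and $\theta_v\equiv\theta$.

\begin{thm}\label{thm:imp}
Consider the homogeneous IC model with $\nu\to\infty$ and $m=o(n)$. Let $\cS$ be a uniformly random $m$-set independent of $g$. Let $\hat\cS$ be any estimator based on $g$, $\cI'$ and all the parameters.
\begin{itemize}
\item[(i)] If $\Lambda=O(\log n)$, then
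$\Pr(\hat\cS=\cS)\le\exp\bigl(-(1-\theta)\,m\,e^{-(1+o(1))\Lambda}\bigr)+o(1)$.
\item[(ii)] If $m\nu^t\le n/4$, then
$\Pr(\hat\cS=\cS)\le4\lambda\,\dfrac{\log(n/(m\nu^t))}{\log(n/m)}+o(1)$.
\item[(iii)] If $\nu\ge6\log n$ and $t\ge\frac{\log(n/m)}{\log\nu}+2$, then $\cI=\cV$ w.h.p.\ and $\Pr(\hat\cS=\cS)\to0$.
\item[(iv)] If the hypotheses of Theorem~\ref{thm:window} hold and $n^{\kappa-1}=o(\nu^{t\kappa})$, then
$\Pr(\hat\cS=\cS)\le\exp(-e^{-c}/\kappa!)+o(1)$.
\end{itemize}
\end{thm}

The proof is in Appendix~\ref{app:imp}. Let $\theta$ be bounded away from one. Part (i) shows that (c2) is necessary. It also shows that every algorithm fails w.h.p.\ when $m\to\infty$ and $\Lambda\le(1-\delta)\log m$. Thus $\Lambda\sim\log m$ is the sharp threshold whenever $\rho\to0$ and $L=o(\log m)$. For $q=1$ and $\mu\ge\log n$, parts (i) and (ii) force $\lambda=\Omega(\log m+L)$ under (c1), so the term $L$ cannot be dropped. Part (iii) extends \cite[Theorem 3]{ZCY} and \cite[Theorem 5]{ZY2} by replacing $n$ with $n/m$.

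For an example, fix $q$ and let $\mu\ge\log^3n$, $m=n^{\beta+o(1)}$ and $\mu^t=n^{\alpha+o(1)}$. Suppose that $\alpha,\beta>0$, $\alpha+\beta<1$, and $1/(1-\alpha)$ is not an integer. Then $t=o(\log n)$, so $\nu^t=n^{\alpha+o(1)}$. Theorems \ref{thm:window} and \ref{thm:imp}(iv) both apply with
\[
\kappa=\Bigl\lfloor\frac1{1-\alpha}\Bigr\rfloor .
\]
At $\lambda=\log m+\kappa\log\log m+c$, the optimal success probability therefore converges to $\exp(-e^{-c}/\kappa!)$, and FJC attains this limit.

\section{Conclusions}
We showed that the linear relaxation of the Jordan cover recovers polynomially many sources on the ER graph. It does so at the information-theoretic reporting threshold, and it tolerates arbitrary heterogeneity above the bounds $q$ and $\theta$. Two gaps remain. For $q<1$, our guarantee stops when $m\mu^t$ is of order $n$, while our saturation bound involves $m(q\mu)^t$. For adversarial sources, we do not know whether the linear dependence of $\Lambda$ on $m$ is needed.

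\appendix
\section{Proof of $E_1$}\label{app:1}
Lemmas \ref{lem:growth}--\ref{lem:hit} assume only that $\nu\to\infty$, $\rho\le10^{-4}$ and $n$ is large. In particular, $\mu\ge4$ and $t\le\log n$. We write $\eta=\nu^{-1/2}+\rho$.

\begin{lemma}\label{lem:growth}
$\Pr(E_1)\ge1-(\log n)/n$.
\end{lemma}
\begin{proof}
Let $Z_i$ be the size of the $i$th BFS layer from $w$. Given the earlier layers, $Z_i$ is dominated by $\Bi(nZ_{i-1},p)$. Hence, for $0\le a\le1$,
\[
\E e^{aZ_i}\le\E e^{\mu a(1+a)Z_{i-1}}.
\]
Fix $d\ge1$, and set $a_d=\mu^{1-d}/2$ and $a_{i-1}=\mu a_i(1+a_i)$. Downward induction gives $a_i\le\mu^{1-i}$ for $1\le i\le d$, because
\[
a_i\mu^{i-1}=\tfrac12\prod_{l=i+1}^d(1+a_l)\le\tfrac12e^{1/(\mu-1)}\le1 .
\]
Thus $\E e^{a_dZ_d}\le e^{a_0}\le e^{2\mu}$, and $\Pr(Z_d>4\gamma\mu^d)\le e^{2\mu-2\gamma\mu}=n^{-2}$. Sum over $w$ and $d$.
\end{proof}

\section{Proof of $E_2$}\label{app:2}
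\begin{lemma}\label{lem:exist}
\begin{itemize}
\item[(a)] Fix a set $S_0$ of at most $m$ nodes. One can couple $(h,\cR)$ with i.i.d.\ binomial variables $(Y_s)_{s\in S_0}$, each with at least $n/2$ trials and mean $\Lambda'\in[(1-O(\eta))\Lambda,\Lambda]$, so that the following holds. Except with probability $me^{-2\nu}$, some skeleton with $Y_s$ legs at each $s\in S_0$ is present.
\item[(b)] If $\nu\ge2\log n$, then w.h.p.\ the following holds for every node $s$. The graph $h-s$ contains at least $\nu/10$ disjoint trees, each rooted at an $h$-neighbor of $s$ and having at least $\nu^{t-1}/2$ nodes at depth $t-1$.
\item[(c)] For each fixed node $s$, $\E\bigl(1-|B_h(s,t)|/\nu^t\bigr)_+=O(\eta)$.
\end{itemize}
\end{lemma}
\begin{proof}
For $1\le d\le t$ put $n_d=n-\lceil10m\nu^d\rceil$ and $\nu_d=n_dqp$. Since $\sum_d(n-n_d)/n\le11\rho$, each of the ratios $\nu_d/\nu$ and $\nu_2\cdots\nu_t/\nu^{t-1}$ lies in $[1-11\rho,1]$.

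Start an independent branching process at each $s\in S_0$, in which a member of generation $d-1$ has $\Bi(n_d,qp)$ children. Mark each individual independently with probability $\theta$. A \emph{branch} is a child of a root together with its descendants. Let $Z_d$ be the size of a branch in generation $d$, so that $Z_1=1$. Call a branch \emph{regular} if $Z_d\le2\nu^{d-1}$ for all $d\le t$. Call a root regular if it has at most $4\nu$ children. An exponential moment bound shows that a root is irregular with probability at most $e^{3\nu}4^{-4\nu}\le e^{-2\nu}$.

\emph{Embedding.} We embed the processes in $h$ one generation at a time. Initially only $S_0$ is used. For an embedded individual $u$ of generation $d-1$, take the first $n_d$ unused nodes and expose which of them are $h$-neighbors of $u$. These neighbors are its children, and they become used. There is one exception. If the new children would make the root or the branch irregular, we do not embed them. We then complete that process or branch with auxiliary randomness. Embedded individuals take their marks from $\cR$, and the others receive independent auxiliary marks.

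Through generation $d$, at most $m(1+8\sum_{i=1}^d\nu^i)\le10m\nu^d$ nodes are used, so $n_d$ unused nodes are always available. Each exposed pair joins the node being processed to an unused node, so no pair is exposed twice. The processes therefore have the stated joint law. All regular branches of regular roots are embedded disjointly.

\emph{One branch.} The sequence $M_d=Z_d/(\nu_2\cdots\nu_d)$ is a martingale with mean one, and
\[
\operatorname{Var}M_t\le\sum_{d=2}^t(\nu_2\cdots\nu_d)^{-1}=O(1/\nu).
\]
By Kolmogorov's inequality, a branch is regular and has $Z_t\ge\nu^{t-1}/2$ with probability $1-O(1/\nu)$. Put $A=\mathbf 1\{\text{regular}\}\min\{1,Z_t/\nu^{t-1}\}$. Then
\[
\E A\ge1-\E|M_t-1|-11\rho-O(1/\nu)=1-O(\eta).
\]

(a) Let $Y_s$ count the regular branches of $s$ that have a marked member in generation $t$. The function $\varphi(z)=1-(1-\theta)^z$ is concave and nondecreasing, with $\varphi(0)=0$ and $\varphi(\nu^{t-1})=\Lambda/\nu$. Hence the probability $\pi$ that a given branch is counted satisfies
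\[
(\Lambda/\nu)\,\E A\le\pi\le\varphi(\E Z_t)\le\Lambda/\nu .
\]
Also $Y_s\sim\Bi(n_1,qp\pi)$. If all roots are regular, each counted branch supplies one leg.

(b) Take $S_0=\{s\}$. The number of regular branches with $Z_t\ge\nu^{t-1}/2$ is binomial with mean at least $0.99\nu$. It is below $\nu/10$ with probability at most $10^{\nu/10}e^{-0.9\cdot0.99\nu}\le e^{-0.66\nu}$. Finally, $n(e^{-0.66\nu}+e^{-2\nu})\to0$.

(c) Take $S_0=\{s\}$, and let $A_s$ be the sum of $A$ over the branches of $s$. Then $\E A_s=\nu(1-O(\eta))$ and $\operatorname{Var}A_s\le\nu$. If $s$ is regular, then $|B_h(s,t)|\ge\nu^{t-1}A_s$. The claim follows.
\end{proof}

We now prove that $E_2$ holds w.h.p. In case (A), let $z=\delta/8$, and choose $c_\delta$ so small that $\Lambda'\ge(1-z)\Lambda$ for large $n$. Then
\begin{equation}\label{eq:chern}
m\Pr(Y_s<k)\le mz^{-k}e^{-(1-z)\Lambda'}\le\exp\bigl(\log m+k\log(8/\delta)-(1-\delta/4)\Lambda\bigr).
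\end{equation}
Since $k\le14L$, condition (A) gives $\log m+k\log(8/\delta)\le\Lambda/(1+\delta)\le(1-\delta/2)\Lambda$. So \eqref{eq:chern} is at most $e^{-\delta\Lambda/4}=o(1)$. Also $me^{-2\nu}\to0$, because $\nu\ge\Lambda\ge\log m$. Discarding surplus legs leaves a present skeleton on the list.

In case (B), condition on $(g,h)$ satisfying Lemma~\ref{lem:exist}(b). This determines $\cS$ and reveals no marks. The trees at a source $s$ contain a marked node at depth $t-1$ independently of each other. Each does so with probability at least $\varphi(\nu^{t-1}/2)\ge\Lambda/(2\nu)$. By the Chernoff bound, at least $\Lambda/40\ge14mL\ge k$ of them do, except with probability $e^{-\Lambda/160}$. Since $m\le\Lambda\to\infty$, a union bound over the sources completes the proof.

\section{Proof of $E_3$}\label{app:3}
The next lemma is the central estimate. It counts only the edges that enter a skeleton near its tips, so it remains useful when the balls in $g$ are far from being trees.

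\begin{lemma}\label{lem:hit}
Let $F$ be the first present member of a fixed ordered list of skeletons, and let $\Pr(F=f)>0$. Let $1\le\ell\le\log n$, and assume that $\ell\le t$ or that each spider of $f$ has one leg. Fix a node set $W$ and a set $T$ of tips of $f$ with $T\cap B_f(W,\ell)=\emptyset$. Then, for every integer $j\ge1$,
\[
\Pr\bigl(E_1,\ |T\cap B(W,\ell)|\ge j\ \big|\ F=f\bigr)\le\Bigl(\frac{e\sigma}{j}\Bigr)^j,\qquad\text{where }\sigma=\frac{8\gamma|W||T|\mu^\ell}{n}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1.} Let $uy$ be a pair that is not an edge of $f$. Deleting $uy$ from $g$ and $h$ preserves the event $F=f$, since $f$ stays present and no earlier skeleton becomes present. Fix the marks and the status of all other pairs. If any status of $uy$ gives $F=f$, then its absence from $g$ does. Absence has prior probability $1-p$. Therefore, given $F=f$ and any information about the other pairs, $uy$ is an edge of $g$ with probability at most $p$.

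\emph{Step 2.} Run a BFS in $g$ from $D_0=W$, with layers $D_0,D_1,\dots$. At stage $d=0,\dots,\ell-1$, query one at a time all pairs $uy$ with $u\in D_d$ and $y\notin D_0\cup\dots\cup D_d$. No pair is queried twice. Call such a query \emph{critical} if $uy$ is not an edge of $f$ and $y\in B_f(T,\ell-d-1)$.

By the assumption on $\ell$, the sets $B_f(x,\ell-d-1)$ for $x\in T$ are disjoint, and each has at most $\ell-d$ nodes. On $E_1$ we have $|D_d|\le4\gamma|W|\mu^d$. The number of critical queries is then at most
\[
4\gamma|W||T|\sum_{d=0}^{\ell-1}(\ell-d)\mu^d\le\frac{4\gamma|W||T|\mu^{\ell-1}}{(1-1/\mu)^2}\le8\gamma|W||T|\mu^{\ell-1}=:Q .
\]
By Step 1, the number of edges found in the first $\lfloor Q\rfloor$ critical queries is dominated by $\Bi(\lfloor Q\rfloor,p)$. It is at least $j$ with probability at most $(eQp/j)^j=(e\sigma/j)^j$.

\emph{Step 3.} Let $x\in T\cap B(W,\ell)$, and take a shortest path in $g$ from $W$ to $x$. This path does not lie in $f$, because $x\notin B_f(W,\ell)$. Let $uy$ be its last edge outside $f$, with $u\in D_d$ and $y\in D_{d+1}$. The rest of the path lies in $f$ and has length at most $\ell-d-1$. So $uy$ is a critical query that finds an edge. By the disjointness in Step 2, this query determines $x$. Hence $j$ such tips require $j$ successful critical queries.
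\end{proof}

We now bound $\Pr(E_1\setminus E_3)$. Condition on $F=f$ in case (A), or on $F_s=f$ for one node $s$ at a time in case (B). A node $w$ that is not a center of $f$ is within $t$ hops in $f$ of at most one tip, namely the tip of its own leg. Apply Lemma~\ref{lem:hit} with $\ell=t$ to the following choices:
\begin{itemize}
\item in both cases, $W=\{w\}$ for a non-center $w$, and $T$ the set of all tips except that one;
\item in case (A), $W=\cS\setminus\{s\}$, and $T$ the set of tips of the spider at $s$.
\end{itemize}
In every instance $|W||T|\le2mj$, so $\sigma\le16j\rho$. Since $\rho\le10^{-4}$, the bound of the lemma is at most
\[
(16e\rho)^j\le\rho^{j/2}\le n^{-3}.
\]
There are at most $n^2$ instances, so $\Pr(E_1\setminus E_3)\le1/n$.

\section{Proof of Theorem \ref{thm:window}}\label{app:win}
Condition on $\cS$. The hypotheses give $\rho\le n^{-\varepsilon+o(1)}$, $\eta\lambda\to0$ and $\lambda^2/\nu\to0$. By \eqref{eq:Lam}, the variables $Y_s$ of Lemma~\ref{lem:exist}(a) have mean $\lambda+o(1)$. Hence $\Pr(Y_s=i)\sim e^{-\lambda}\lambda^i/i!$ for each fixed $i$. It follows that $m\Pr(Y_s\le\kappa)\to e^{-c}/\kappa!$, and by independence
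\[
\Pr\bigl(\min_sY_s\ge\kappa+1\bigr)\to\exp(-e^{-c}/\kappa!).
\]
Put $j=\lceil4/\varepsilon\rceil$ and $K=(\kappa+2)j$. The expected number of sources with $Y_s<K$ is $O(\lambda^{K-1-\kappa})$, so w.h.p.\ there are at most $(\log n)^K$ of them.

Call a spider \emph{weak} if it has fewer than $K$ legs. List all skeletons with center set $\cS$ in which every spider has between $\kappa+1$ and $K$ legs and at most $(\log n)^K$ spiders are weak. Since $me^{-2\nu}\to0$, some member is present with probability at least $\exp(-e^{-c}/\kappa!)-o(1)$. Let $F$ be the first present member. Given $F=f$, Lemma~\ref{lem:hit} with $\ell=t$ shows that the probability that $E_1$ holds and one of the following statements fails is $o(1)$, uniformly in $f$.
\begin{itemize}
\item[(a)] \emph{Each non-source covers at most $j$ tips, and each spider has fewer than $j$ non-private tips.} Use the choices of $W$ and $T$ from case (A) in Appendix~\ref{app:3}. Here $e\sigma\le8eK\rho\le n^{-\varepsilon/2}$, so each of the $n$ instances fails with probability at most $n^{-2}$.
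\item[(b)] \emph{All tips of weak spiders are private.} Use $W=\cS\setminus\{s\}$, the tips at $s$, and threshold $1$. The total failure probability is at most $(\log n)^Kn^{-\varepsilon/2}$.
\item[(c)] \emph{Each non-source $w$ covers at most $\kappa$ tips of weak spiders.} Let $W=\{w\}$, and let $T$ consist of those tips, omitting the tip of the leg through $w$ if there is one. By \eqref{eq:win}, $e\sigma\le n^{-1/(\kappa+1)-\varepsilon/2}$. If $w$ is on no weak spider, use threshold $\kappa+1$. The total failure probability for these nodes is at most $n(e\sigma)^{\kappa+1}=o(1)$. For the $n^{o(1)}$ nodes on weak spiders, threshold $1$ shows that each covers only the tip of its own leg among the weak tips.
\end{itemize}
Let $P_s$ be the set of private tips at $s$. Then $|P_s|\ge\kappa+1$ for weak spiders, and $|P_s|\ge K-j+1$ for the others. Every non-source therefore has load at most
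\[
\frac{\kappa}{\kappa+1}+\frac{j}{(\kappa+1)j+1}<1 .
\]
Lemma~\ref{lem:growth} and Theorem~\ref{thm:cert} complete the proof.\qed

\section{Proof of Theorem \ref{thm:unknown}}\label{app:unk}
Condition on $\cS$. Here $\rho\to0$ and $L=O(1)$, so case (A) of Theorem~\ref{thm:main} holds with $\delta/2$ in place of $\delta$. Its proof shows that w.h.p.\ $\mathbf 1_\cS$ is the unique optimum of $\mathrm{LP}(t)$, and so $\tau_t=m$.

By \eqref{eq:chern}, w.h.p.\ a skeleton with $k=J^2+1$ legs at each source is present. Take the first one. In this skeleton, each node is within $t-1$ hops of at most one tip. Apply Lemma~\ref{lem:hit} with $\ell=t-1$, $W=\{w\}$ and threshold $J$. Since $e\sigma\le n^{-\varepsilon/2}$, each $w$ fails with probability at most $n^{-2}$. So w.h.p.\ every ball $B(w,t-1)$ contains at most $J$ tips; this is trivial if $t=1$. Summing the constraints of $\mathrm{LP}(t-1)$ over the tips gives $mk\le J\tau_{t-1}$. Hence $\tau_{t-1}>Jm$, and $t$ satisfies \eqref{eq:rule}.

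Now let $\ell>t$. Since $\tau_\ell\ge1$, we may assume $\mu^\ell\le n^{1-\varepsilon}$, and hence $\ell\le\log n$. Put
\[
m_\ell=\min\bigl\{m,\ \lfloor Jn^{1-\varepsilon}\mu^{-\ell}\rfloor+1\bigr\}.
\]
Take the first present skeleton that has one leg at each of the first $m_\ell$ sources. It exists whenever the skeleton above does. Lemma~\ref{lem:hit} again applies with $e\sigma\le n^{-\varepsilon/2}$. A union bound shows that w.h.p., for all such $\ell$ and all $w$, the ball $B(w,\ell)$ contains at most $J$ of these $m_\ell$ tips. Therefore $J\tau_\ell\ge m_\ell$. If $m_\ell=m$, then $J\tau_\ell\ge m\ge\tau_{\ell-1}$. Otherwise $\tau_\ell\mu^\ell>n^{1-\varepsilon}$. In either case \eqref{eq:rule} fails.\qed

\section{Proof of Theorem \ref{thm:imp}}\label{app:imp}
In this model $\cI=B_h(\cS,t)$ and $\cI'=\cR\cap\cI$. We may reveal $h$ to the estimator and assume that the estimator is deterministic. For $s\in\cS$, let
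\[
\Pi_s=B_h(s,t)\setminus B_h(\cS\setminus\{s\},t).
\]
These sets are disjoint.

\begin{lemma}\label{lem:count}
Let $k\ge0$ be an integer and let $a\ge k$. Let $X$ count the sources with $|\Pi_s|\ge a$ and $|\Pi_s\cap\cR|=k$. Then
\[
\Pr(\hat\cS=\cS)\le\Pr(X=0)+\frac{m}{n-m+1}\binom nk\theta^k(1-\theta)^{a-k}.
\]
\end{lemma}
\begin{proof}
For a uniformly chosen source $s$,
\[
\Pr(\hat\cS=\cS,\ X\ge1)\le m\Pr(\hat\cS=\cS,\ s\text{ is counted in }X).
\]
Condition on $g$, $h$, $\cS\setminus\{s\}$ and the marks in $B_h(\cS\setminus\{s\},t)$. Then $s$ is uniform on $n-m+1$ nodes, and $\hat\cS$ is a function of $U=\Pi_s\cap\cR$. For each of the at most $\binom nk$ values of $U$ of size $k$, at most one value of $s$ makes the estimate correct. Given that value of $s$, if $|\Pi_s|\ge a$, then this value of $U$ has probability at most $\theta^k(1-\theta)^{a-k}$.
\end{proof}

\noindent\emph{Proof of (i).} Grow the BFS forest of $h$ from $\cS$ to depth $t$. By adding auxiliary individuals, embed its trees in $m$ independent branching processes with $\Bi(n,qp)$ offspring and independent marks. The set $\Pi_s$ lies in the tree of $s$.

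A branch has expected size at most $(1+2/\nu)\nu^{t-1}$ through generation $t$. By the concavity of $\varphi(z)=1-(1-\theta)^z$, it contains a mark with probability at most $(1+2/\nu)\Lambda/\nu$. So a process has no mark through generation $t$ with probability at least
\[
(1-\theta)\bigl(1-(1+2/\nu)\Lambda/n\bigr)^n=(1-\theta)e^{-(1+o(1))\Lambda}.
\]
Apply Lemma~\ref{lem:count} with $k=a=0$, and use the independence of the processes.

\medskip\noindent\emph{Proof of (ii).} Put $b=2m\nu^t/n\le1/2$, so that $\E|\cI|\le nb$. Given $(g,h,\cS)$, the reports are independent. The mutual information $I(\cS;\cI'\mid g,h)$ is at most the expected Kullback--Leibler divergence of their conditional law from the i.i.d.\ Bernoulli$(\theta b)$ law. An infected node contributes at most $\theta\log(1/b)$ to this divergence. Any other node contributes $-\log(1-\theta b)\le2\theta b$. Hence
\[
I(\cS;\cI'\mid g,h)\le2m\lambda\bigl(2+\log(1/b)\bigr)\le4m\lambda\log\frac{n}{m\nu^t}.
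\]
Fano's inequality gives $\Pr(\hat\cS=\cS)\le\bigl(I(\cS;\cI'\mid g,h)+\log2\bigr)/\log\binom nm$. The claim follows because $\log\binom nm\ge\max\{m\log(n/m),\log n\}$.

\medskip\noindent\emph{Proof of (iii).} We adapt the usual argument for the diameter of a random graph \cite{Bol}. Condition on $\cS$, and put
\[
t_0=\lceil\log(n/m)/\log\nu\rceil=o(\log n),\qquad N=\lceil n/\log n\rceil .
\]
Explore $h$ from $\cS$. Until $N$ nodes have been found, each explored node can be tested against $n-N$ new nodes. So $\min\{N,|B_h(\cS,t_0)|\}$ dominates $\min\{N,Z\}$, where $Z$ is the size of generation $t_0$ in a branching process with $m$ roots and $\Bi(n-N,qp)$ offspring. We have $\E Z\ge(1-o(1))n$ and $\operatorname{Var}Z=O((\E Z)^2/\nu)$. Thus $|B_h(\cS,t_0)|\ge N$ w.h.p.

Except with probability $4^ne^{-\nu N/2}=o(1)$, any two disjoint sets of sizes at least $N$ and $n/2$ are joined by an edge of $h$. Let $i\le t_0$ be the least index with $|B_h(\cS,i)|\ge N$. Then $|B_h(\cS,i+1)|>n/2$, so one of the BFS layers $i$ and $i+1$ has at least $n/5$ nodes.

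Expose the BFS only up to the first layer that is this large. All remaining nodes join the next layer, except with probability $ne^{-\nu/5}=o(1)$. Hence $B_h(\cS,t_0+2)=\cV$ w.h.p., and $t\ge t_0+2$. On this event $\cI'=\cR$. Since $(g,h,\cR)$ is independent of $\cS$, the success probability is at most $\binom nm^{-1}+o(1)$.

\medskip\noindent\emph{Proof of (iv).} Domination by a branching process with $\Bi(n,qp)$ offspring gives, for every node $x$,
\[
\E|B_h(x,t)|\le(1+2/\nu)\nu^t,\qquad \E|B_h(x,t)|^2=O(\nu^{2t}).
\]
For two distinct uniformly chosen sources $s$ and $s'$, it follows that
\[
\E|B_h(s,t)\cap B_h(s',t)|\le\sum_x\frac{\E|B_h(x,t)|^2}{n(n-1)}=O(\nu^{2t}/n).
\]
So $\E|B_h(s,t)\setminus\Pi_s|=O(\rho\nu^t)$. Together with Lemma~\ref{lem:exist}(c) and the first-moment bound above, this yields
\[
\E\bigl|\,|\Pi_s|/\nu^t-1\bigr|=O(\eta).
\]
Let $\xi=(\eta/\lambda)^{1/2}$. Since $\eta\lambda\to0$, both $\xi\lambda$ and $\eta/\xi$ tend to zero. By Markov's inequality, w.h.p.\ all but $o(m)$ sources satisfy $\bigl||\Pi_s|/\nu^t-1\bigr|\le\xi$.

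Given $(h,\cS)$, the counts $|\Pi_s\cap\cR|$ are independent binomial variables. As $\theta\lambda\to0$, each of the sources just described has count $\kappa$ with probability
\[
(1+o(1))\frac{e^{-\lambda}\lambda^\kappa}{\kappa!}=(1+o(1))\frac{e^{-c}}{\kappa!\,m}.
\]
Apply Lemma~\ref{lem:count} with $k=\kappa$ and $a=(1-\xi)\nu^t$. Its first term is at most $\exp(-e^{-c}/\kappa!)+o(1)$. Its second term is
\[
O\Bigl(\frac mn\,(n\theta)^\kappa e^{-\lambda}\Bigr)=O\Bigl(me^{-\lambda}\lambda^\kappa\cdot\frac{n^{\kappa-1}}{\nu^{t\kappa}}\Bigr)=o(1).
\]
This completes the proof of Theorem~\ref{thm:imp}.\qed

\end{document}
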